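# When the Privacy Loss of a Shuffle Is a Single Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shuffle of $N$ independent reports with arbitrary, non-identical distributions on an arbitrary space. Suppose that no report points strongly to its sender, and that no sum of per-report scores distinguishes two users well. Both conditions are measured by one parameter $\rho$, which must be at most $c/\log^4(N/\delta)$. Then, with probability $1-\delta$, the privacy loss equals one explicit sum of scores up to an error $O(\rho\log(N/\delta))$. To the same accuracy it is Gaussian, with variance equal to an effective resistance minus 2. As an application, for a fixed flipping probability, a typical table of bit-flipped records becomes private exactly when its rate passes the Shannon capacity of the flipping channel. This holds against an observer who knows every other record.

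## 1 Randomized reports

There are $N\ge2$ users. User $j$ sends an independent report with law $P_j$ on a measurable space $\mathcal Y$. The report may be a randomized real record or a fake one, and the observer knows all the laws. Let $M_a$ be the law of the multiset of reports when everyone except user $a$ reports.

Any two neighboring datasets fit this description: list the two versions of the changed record as users $a$ and $b$, and compare $M_a$ with $M_b$. The privacy loss and the privacy curve are

$$L=\log\frac{dM_a}{dM_b},\qquad \delta_\epsilon(M_a\|M_b)=\mathbb E_{M_a}(1-e^{\epsilon-L})_+ .$$

Differential privacy with parameters $(\epsilon,\delta)$ means $\delta_\epsilon\le\delta$ for all neighbors. The quantity $\delta_\epsilon$ is jointly convex and does not increase under post-processing. It changes by at most $(1+e^\epsilon)\gamma$ if each law moves by $\gamma$ in total variation. Throughout, $c$ and $C$ are positive absolute constants, $Pg=\int g\,dP$, and $\operatorname{osc}g=\sup g-\inf g$.

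Zhilyaev (2020), "Notes", analyzes shuffled one-hot vectors whose bits are flipped with probability $q=1-p$, and replaces the output by its column sums. That step discards information. Suppose there are no fake records, everyone else holds the first value, and the changed record holds the first or the second. The column sums have squared signal-to-noise ratio $2(p-q)^2/(Npq)$. Counting the reports that begin with 01 achieves at least $(p-q)^2/(Nq^2+1)$, which can be much larger.

The second statistic is still a sum over reports. This raises the question of whether some sum always carries the whole loss.

For a bounded score $g$, put $\mathcal E(g)=\sum_j\operatorname{Var}_{P_j}g$. The best squared signal-to-noise ratio of a sum is

$$I_{ab}=\sup_g\frac{(P_ag-P_bg)^2}{\mathcal E(g)},\qquad\text{with }0/0=0.$$

Let $\mu=\sum_jP_j$ and $w_y(j)=\frac{dP_j}{d\mu}(y)$. This is the probability that $j$ sent a report $y$ seen on its own. We say that the family has **exposure at most $\rho$** if

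$$w_y(j)\le\rho\quad\text{and}\quad I_{ij}\le\rho\qquad\text{for all }y,i,j. \tag{1.1}$$

This forces $\rho\ge1/N$. The matrix $K_{ij}=\int w_y(i)w_y(j)\,d\mu$ is symmetric and stochastic. Let $R_{ab}$ be the effective resistance between $a$ and $b$ in the network with conductances $K_{ij}$. For a fixed pair $a\ne b$, write $I=I_{ab}$ and

$$\lambda=\sup_y|w_y(a)-w_y(b)|,\qquad \psi(y)=w_y^{\top}(\mathrm{Id}-K)^+(e_b-e_a),\qquad \psi_j=\psi-P_j\psi,$$

where $^+$ denotes the pseudoinverse.

**Lemma 1.1.** *For every family, $\mathrm{TV}(M_a,M_b)\ge I/(I+4)$. If the exposure is at most $\rho<\infty$, then*

$$\sum_j\psi_jP_j=P_b-P_a,\qquad \mathcal E(\psi)=I=R_{ab}-2,\qquad \operatorname{osc}\psi\le2\lambda+\sqrt{\rho I}, \tag{1.2}$$

$$\operatorname{Var}_{P_j}g\le3\rho\,\mathcal E(g)\quad\text{for all }j\text{ and }g. \tag{1.3}$$

*Proof.* The sum of $g$ over the reports has variance at most $\mathcal E(g)$ under both laws, and its two means differ by $\Delta=P_bg-P_ag$. Center it at the midpoint of the means. Cauchy–Schwarz gives $\Delta^2\le(2\mathcal E(g)+\Delta^2/2)\cdot2\,\mathrm{TV}$, which is the first claim.

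Finite exposure makes the network connected. Otherwise, for a component $V$, the score $\sum_{j\in V}w_y(j)$ would make some $I_{ij}$ infinite.

Let $\varphi=(\mathrm{Id}-K)^+(e_b-e_a)$. Then $\psi\mu=\sum_j\varphi_jP_j$ and $P_j\psi=(K\varphi)_j$, which gives the first identity in (1.2). Hence $P_bg-P_ag=\sum_j\operatorname{Cov}_{P_j}(\psi,g)$. By Cauchy–Schwarz, $\psi$ is an optimal score, and

$$I=\mathcal E(\psi)=(e_b-e_a)^\top K\varphi=R_{ab}-2.$$

For any $g$, set $\bar g(y)=\sum_iw_y(i)P_ig$. By (1.1), $(\operatorname{osc}\bar g)^2\le\rho\,\mathcal E(g)$. Since $\psi(y)=w_y(b)-w_y(a)+\bar\psi(y)$, the bound on $\operatorname{osc}\psi$ follows. Finally, Jensen's inequality gives $P_j(g-\bar g)^2\le\rho\int(g-\bar g)^2d\mu\le\rho\,\mathcal E(g)$. Together with the bound on $\operatorname{osc}\bar g$, this proves (1.3). □

So privacy requires $I$ to be small. The main result is that, at low exposure, the best sum accounts for the whole loss. Let $G$ be standard normal, and let

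$$\Gamma_I(\epsilon)=\mathbb E\big(1-e^{\epsilon-I/2-\sqrt I\,G}\big)_+$$

be the privacy curve of the Gaussian mechanism with squared signal-to-noise ratio $I$.

**Theorem 1.2.** *Let $P_1,\dots,P_N$ have exposure at most $\rho$. Let $\ell\ge\log N$, and assume $\rho\ell^4\le c$. For any $a\ne b$, put*

$$X(h)=\sum_{y\in h}\psi(y)-\sum_{j\ne a}P_j\psi,\qquad \theta=C\ell\big(\sqrt{\rho I}+\lambda\big)\le2C\rho\ell .$$

*Then:*

1. *$|L(h)-X(h)|\le\theta$ with probability at least $1-e^{-\ell}$ over $h\sim M_a$.*
2. *For every $\epsilon\ge0$,*
$$\Gamma_I(\epsilon+\theta)-2e^{-\ell}\le\delta_\epsilon(M_a\|M_b)\le\Gamma_I(\epsilon-\theta)+2e^{-\ell}.$$

*In particular, $\delta_\epsilon(M_a\|M_b)\le\delta$ at $\epsilon=C\sqrt{\rho\log(1/\delta)}$ whenever $4e^{-\ell}\le\delta\le1/2$.*

The loss lives on the scale $\sqrt I$. As $N\to\infty$, the error $\theta$ is negligible on that scale whenever $\ell\lambda=o(\sqrt I)$.

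Suppose all likelihood ratios between the $P_j$ are at most $e^{\epsilon_0}$. Then $(P_ig-P_jg)^2\le e^{\epsilon_0}\operatorname{Var}_{P_j}g$, so the exposure is at most $4e^{\epsilon_0}/N$. The theorem then applies to every dataset once $N\ge Ce^{\epsilon_0}\ell^4$. This includes Zhilyaev's mechanism with the full vectors visible, in any dimension. The theorem also covers families in which most pairs of laws have disjoint supports.

The standard analyses hide a report in a component that the other users share. Examples are Balle, Bell, Gascón and Nissim (2019), "The privacy blanket of the shuffle model"; Feldman, McMillan and Talwar (2021), "Hiding among the clones"; and Cheu and Zhilyaev (2021), "Differentially private histograms in the shuffle model from fake users". Takagi and Liew (2026, arXiv:2601.19154) give the asymptotics of the blanket method. Theorem 1.2 needs no shared component. When one is present, these analyses need fewer logarithmic factors than we do, and we do not know whether $\ell^4$ can be lowered to $\ell$.

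The closest result is Shvets (2026), "Fixed-composition shuffle asymptotics in the full-support Gaussian regime" (arXiv:2602.09029). It identifies the same variance and linearizes the likelihood ratio, for two fixed laws with full support on a fixed finite alphabet. The matrix $K$ appears in Han and Niles-Weed (2024), "Approximate independence of permutation mixtures". Their bounds allow arbitrary spaces, but grow exponentially with a capacity that is at least $\operatorname{tr}K-1$. Theorem 1.2 allows $\operatorname{tr}K$ to be as large as $N/\operatorname{polylog}N$.

## 2 Known records and bit flipping

Now let records be arbitrary $d$-bit strings. Flip each bit independently with a fixed probability $q\in(0,1/2)$. For a list $x$ of $m$ records and one further record $u$, let $M(x,u)$ be the law of the shuffled output. The observer knows $x$. Write $h_2$ for binary entropy.

**Theorem 2.1.** *Fix $r>0$ and let $m=\lceil2^{rd}\rceil$.*

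1. *If $r>1-h_2(q)$, there is $\kappa>0$ with the following property. For large $d$, all but a fraction $\exp(-2^{\kappa d})$ of the lists $x$ satisfy*
$$\delta_\epsilon\big(M(x,u)\,\|\,M(x,u')\big)\le2^{-\kappa d}\quad\text{at }\epsilon=2^{-\kappa d},\quad\text{for all }u,u'.$$
2. *If $r<1-h_2(q)$, then $\max_{u,u'}\mathrm{TV}(M(x,u),M(x,u'))\to1$ as $d\to\infty$. This holds for every list, and also when the list is secret and drawn from any distribution.*

*Proof.* For part 1, call a flip pattern typical if it has weight at least $(q-\tau)d$, where $\tau>0$ is small. A pattern is atypical with probability $\gamma\le e^{-2\tau^2d}$. Let $\tilde P_v$ be the law of the report of record $v$ given a typical pattern. Its density with respect to the uniform law is at most

$$\Lambda=2^{d(1-h_2(q)+\tau\log_2(p/q))}/(1-\gamma).$$

Choose $\tau$ so that $\Lambda/m$ is exponentially small in $d$.

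Condition on the set $V$ of list positions with typical patterns. It is independent of $x$, and $|V|\ge m/2$ except with probability $e^{-cm}$. Adding the reports from outside $V$ is post-processing, so we ignore them.

Let $\operatorname{Var}$ denote variance under the uniform law. The density bound gives

$$\operatorname{Var}_{\tilde P_v}g\le\Lambda\operatorname{Var}g,\qquad(\tilde P_vg-\tilde P_{v'}g)^2\le4\Lambda\operatorname{Var}g.$$

The nonconstant Fourier coefficients of the conditioned noise have modulus at most $1-2q+2\gamma$. Hence, for uniform $v$ and large $d$, we have $\mathbb E_v\operatorname{Var}_{\tilde P_v}g\ge q\operatorname{Var}g$.

Draw $x$ uniformly and apply the Chernoff bound (6.1). Outside an event of probability $2^{d+1}e^{-cqm/\Lambda}$, two things hold:

- The densities of the $\tilde P_{x_j}$, $j\in V$, sum to at least $m/3$ at every point.
- $\sum_{j\in V}\operatorname{Var}_{\tilde P_{x_j}}g\ge(qm/3)\operatorname{Var}g$ for every $g$.

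For all $u,u'$, these laws together with $\tilde P_u$ and $\tilde P_{u'}$ therefore have exposure at most $12\Lambda/(qm)$. Theorem 1.2 with $\ell=d+\log(m+2)$ gives exponentially small $\epsilon$ and $\delta$. Undoing the conditioning for $u$ and $u'$ adds $(1+e^\epsilon)\gamma$ to $\delta$.

By Markov's inequality, for all but a doubly exponentially small fraction of lists, the set $V$ fails these conditions with probability at most $2^{-d}$. Averaging over $V$ proves part 1.

For part 2, test whether some report lies within distance $(q+\tau)d$ of $u'$. Under $M(x,u')$ this has probability at least $1-e^{-2\tau^2d}$. Under $M(x,u)$ its probability, averaged over uniform $u'$, is at most $(m+1)2^{-d(1-h_2(q+\tau))}$. This tends to zero for small $\tau$. □

One fixed, public list of fake records at any rate above capacity therefore protects every real dataset, since further records are post-processing. For secret uniform fakes the same exponent follows from soft covering (Wyner, 1975). The theorem shows that secrecy does not improve the exponent, and that typical real records can serve in place of fakes. At $q=1/4$ the threshold is about $2^{0.19d}$ records. A blanket for known records has mass $(2q)^d$ and needs on the order of $2^d$ of them before it contains any report.

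The same rate is the threshold for matching rows to their owners; see Shirani, Garg and Erkip (2019), "A concentration of measure approach to database de-anonymization". Theorem 2.1 shows that above it the observer cannot even test the value of a single row.

### 2.1 Local noise on a grid

Place one user at each site of the torus $(\mathbb Z/A\mathbb Z)^D$, and displace each report uniformly within a cube of side $\sigma$, where $2\le\sigma\le A/2$. Then $w_y(j)\le\sigma^{-D}$.

The eigenvalues of $K$ are $|t(\omega)|^2$, where $t$ is the Fourier transform of the noise and $\omega\in[-\pi,\pi]^D$. They have mean $\sigma^{-D}$ and satisfy $1-|t(\omega)|^2\ge c_D\min(1,\sigma^2|\omega|^2)$. So

$$I_{ab}\le\frac4{A^D}\sum_{\omega\ne0}\frac{|t(\omega)|^2}{1-|t(\omega)|^2}\le\frac{C_D}{\sigma^D}\cdot\begin{cases}A/\sigma,&D=1,\\ \log(A/\sigma),&D=2,\\ 1,&D\ge3.\end{cases}$$

For $D\ge3$, noise of polylogarithmic width hides the absent user among all sites of the torus. This is a finite counterpart of Peres and Sly (2014), "Rigidity and tolerance for perturbed lattices". Their qualitative result for Gaussian noise needs only constant width.

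## 3 From a constant bound to the exact loss

Call a function $\eta(\rho,\ell)$ **valid** if the following holds whenever $\rho\ell^4$ is below some positive constant. We have $\eta\le1$, and every family of at most $e^\ell$ laws on at most $e^\ell$ points, with exposure at most $\rho$, satisfies $\delta_\eta(M_i\|M_j)\le e^{-\ell}$ for all $i,j$.

Lemma 4.2 shows that $\eta=1$ is valid. Here we show that any valid bound improves itself, using the standard decoupling by a random subset. Since $\rho\ge1/N$, the hypotheses of Theorem 1.2 force $N$ and $\ell$ to be large.

**Lemma 3.1.** *Assume the hypotheses of Theorem 1.2. Let $\eta$ be a valid function evaluated at $(8\rho,C\ell)$. Put $\beta=\operatorname{osc}\psi$ and $s=\sqrt{I\ell}+\beta\ell$. With $M_a$-probability at least $1-e^{-\ell}$,*

$$|X|\le Cs,\qquad|L-X|\le C(\eta s+s^2+\beta).$$

*Proof.* We write a product of measures for the law of the union of independent multisets, extended linearly to signed measures. Put $P_V=\prod_{j\in V}P_j$ and $O=[N]\setminus\{a,b\}$. By (1.2),

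$$M_a-M_b=(P_b-P_a)P_O=\sum_j(\psi_jP_j)P_O.$$

The term $j=a$ equals $\chi M_b$ for some function with $|\chi|\le\beta$. Also $XM_a=\sum_{j\ne a}(\psi_jP_j)P_{[N]\setminus\{a,j\}}$. Subtracting,

$$M_a-M_b=XM_a+\chi M_b+\sum_{j\in O}(\psi_jP_j)(P_j-P_b)P_{O\setminus j}. \tag{3.1}$$

Let $U$ be a uniformly random subset of $O$. The last sum equals

$$2\,\mathbb E_U\sum_{j\in O\setminus U}(\psi_jP_j)\,\big(P_{U\cup j}-P_{U\cup b}\big)\,P_{O\setminus(U\cup j)}.$$

Clipping the likelihood ratio to $[e^{-\eta},e^\eta]$ gives

$$P_{U\cup j}-P_{U\cup b}=r_{j,U}P_{U\cup b}+\nu_{j,U},\qquad|r_{j,U}|\le2\eta.$$

The total mass $\|\nu_{j,U}\|$ is at most the sum of the two values of $\delta_\eta$ between these laws. Lemma 6.1 gives $\mathbb E_U[1_{j\notin U}\|\nu_{j,U}\|]\le e^{-4\ell}$.

Let $(Y_j)_{j\ne a}$ be the labeled reports, and define

$$W=2\,\mathbb E_U\sum_{j\in O\setminus U}\psi_j(Y_j)\,r_{j,U}(Y_{U\cup b}).$$

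Let $\bar W$ be the conditional mean of $W$ given the multiset. Then (3.1) becomes

$$(1+\chi)M_b=(1-X-\bar W)M_a-\nu,\qquad\|\nu\|\le2N\beta e^{-4\ell}. \tag{3.2}$$

Given $U$ and $Y_{U\cup b}$, the terms in $W$ are independent and centered. Counting the factor 2, they are bounded by $4\eta\beta$ and have total variance at most $16\eta^2I$. Their sum therefore has moment generating function at most $\exp(16\eta^2It^2)$ for $|t|\le1/(4\eta\beta)$. Jensen's inequality passes this bound to $W$, and then to $\bar W$.

It follows that $|\bar W|\le C\eta s$ outside probability $e^{-2\ell}$. In the same way, $|X|\le Cs$ outside probability $e^{-2\ell}$. By Markov's inequality, the absolutely continuous part of $\nu$ has density at most $\beta$ in modulus outside probability $2e^{-3\ell}$. Since $s\le C\sqrt{\rho\ell}$ is small, taking densities and logarithms in (3.2) finishes the proof. □

*Proof of Theorem 1.2.* Apply Lemma 3.1 with $\eta=1$. It gives $|L|\le C\sqrt{\rho\ell}$ outside probability $e^{-\ell}$, so $\eta=C\sqrt{\rho\ell}$ is valid. Apply the lemma again with this function. Since $I\le\rho$, $\beta\le3\rho$ and $\rho\ell^4\le c$, we get

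$$|L-X|\le C\big(\ell\sqrt{\rho I}+\beta\big).$$

By (1.2), this proves part 1.

For part 2, $X$ is a sum of independent centered terms bounded by $\beta$. By (1.3), its variance $\sigma^2$ lies in $[(1-3\rho)I,I]$. Such a sum can be coupled with $G$ so that

$$|X-\sigma G|\le C\beta(1+G^2)\quad\text{whenever }|G|\le c\sigma/\beta.$$

This is the quantile form of Cramér's theorem; see Feller (1943), "Generalization of a probability limit theorem of Cramér", and Mason and Zhou (2012), "Quantile coupling inequalities and their applications".

If $c\sigma/\beta\ge2\sqrt\ell$, the coupling gives $|X-\sigma G|\le C\beta\ell$ outside probability $e^{-\ell}$. Otherwise $\sigma\le C\beta\sqrt\ell$, and the same bound follows from the tails of $X$ and $G$ separately. Thus $|L-I/2-\sqrt I\,G|\le\theta$ outside probability $2e^{-\ell}$. Part 2 follows because $(1-e^{\epsilon-L})_+$ is increasing in $L$ and lies in $[0,1]$. The final assertion follows from the Gaussian tail and $\theta\le C\sqrt\rho$. □

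## 4 Appendix: Revealing one report at a time

The argument follows a resistance along a random elimination, as in Kyng and Sachdeva (2016), "Approximate Gaussian elimination for Laplacians". Each step differentiates a stable polynomial, as in Gurvits's (2008) proof of the van der Waerden bound.

Let $\mathcal Y$ be finite, with points of zero $\mu$-mass removed. All $N$ users report, and we read the reports in uniformly random order. When $n$ reports remain, let $J_1,\dots,J_n$ be their senders and put $k=n-1$. For vectors in $\mathbb R^N$ define, conditionally on what has been read,

$$\langle v\rangle=\mathbb E\,v_{J_1},\qquad\langle v,\tilde v\rangle=\mathbb E\,v_{J_1}\tilde v_{J_2},\qquad\langle v,\tilde v,\hat v\rangle=\mathbb E\,v_{J_1}\tilde v_{J_2}\hat v_{J_3}.$$

At $n=1$, the multiset read so far has law $\bar M=\frac1N\sum_jM_j$, and $N\langle e_i\rangle=dM_i/d\bar M$. Our goal is to keep these numbers near 1.

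Let $B(v,\tilde v)=\langle v\rangle\langle\tilde v\rangle-\langle v,\tilde v\rangle$ and $B(v)=B(v,v)$. Let $T$ be the trilinear form above with each argument $v$ replaced by $v-\langle v\rangle\mathbf 1$. Adding a constant to an argument changes neither $B$ nor $T$. For $v\ge0$ we have $B(v)\le\langle v\rangle^2$, with equality for $v=e_i$ because $J_1\ne J_2$.

Assume every $\langle e_i\rangle$ is positive. The next report has law $\pi(y)=\langle(P_j(y))_j\rangle$. Put $x_y=(P_j(y))_j/\pi(y)$, so that $\langle x_y\rangle=1$ and $\sum_y\pi(y)x_y=\mathbf 1$.

Primes will denote quantities after the next report $z$ is read, and $\mathbb E$ will now average over $z\sim\pi$. Bayes' rule gives $\langle v\rangle'=\langle v,x_z\rangle$ and $\langle v,v\rangle'=\langle v,v,x_z\rangle$. Hence

$$\langle v\rangle'=\langle v\rangle-B(v,x_z),\qquad B'(v)=B(v)+B(v,x_z)^2-T(v,v,x_z). \tag{4.1}$$

Both $B(v,x_z)$ and $T(v,v,x_z)$ have mean zero. Lemma 5.1 shows that $B$ is positive semidefinite and that, for $n\ge3$,

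$$|T(v,v,\tilde v)|\le5B(v)\sqrt{B(\tilde v)}, \tag{4.2}$$

$$0\le S_z(v):=2kB(v)+k(k-1)T(v,v,x_z)-2k^2B(v,x_z)^2\le2(\operatorname{osc}v)^2, \tag{4.3}$$

$$\omega_z(y):=\pi(y)\big(1+kB(x_y,x_z)\big)\ge0. \tag{4.4}$$

Thus $\omega_z=n\pi-k\pi'$ is a probability measure.

For a score $g$, write $Pg=(P_jg)_j=\sum_y\pi(y)g(y)x_y$. The quantity we follow is

$$H(v)=\sup_gF(v,g),\qquad F(v,g)=B(v+Pg)-\frac{\operatorname{Var}_\pi g}{k}.$$

Taking $g=0$ shows that $H\ge B$.

### 4.1 A single step

**Lemma 4.1.** *Suppose $H(x_y)\le\alpha^2$ for all $y$, and $\tau:=\alpha+1/n\le c$. For every $v$ there are random variables $\zeta_1,\zeta_2$, depending on $z$, such that*

$$H'(v)\le e^{\zeta_1}H(v),\qquad B'(v)\ge e^{-\zeta_2}B(v),$$

*and each satisfies $|\zeta|\le C\tau$, $\mathbb E\zeta\le C\tau/n$ and $\mathbb E\zeta^2\le C\tau/n$.*

*Proof.* For $B$, put $t=T(v,v,x_z)/B(v)$, with $t=0$ if $B(v)=0$. It has mean zero. By (4.2), $|t|\le5\alpha$, and by (4.3), $t\ge-2/(k-1)$. So $\mathbb E|t|\le4/(k-1)$, and $\zeta_2=t+t^2$ works.

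For $H$, we work with scores of $\pi$-mean zero and the inner product of $L^2(\pi)$. Define

$$f(y)=B(v,x_y),\qquad(Ag)(y)=kB(Pg,x_y),\qquad\mathcal D(g)=\frac{(g,(\mathrm{Id}-A)g)}k.$$

The operator $A$ is symmetric, and $(g,Ag)=kB(Pg)\ge0$. The sum of $g$ over the unread reports has variance $nk\,\mathcal D(g)$, so $A\preceq\mathrm{Id}$. We have $F(v,g)=B(v)+2(f,g)-\mathcal D(g)$.

Applying the hypothesis $H(x_y)\le\alpha^2$ to multiples of $g$ gives

$$B(Pg,x_y)^2\le\alpha^2\mathcal D(g)\qquad\text{for all }y. \tag{4.5}$$

In particular, $Ag=g$ forces $g=0$. So $\mathrm{Id}-A$ is invertible, and

$$H(v)=B(v)+k\big(f,(\mathrm{Id}-A)^{-1}f\big).$$

*The mean step.* By (4.1), $\mathbb EB'(v+Pg)=B(v+Pg)+\|f+Ag/k\|^2$ and $\mathbb E\operatorname{Var}_{\pi'}g=\|g\|^2-\|Ag\|^2/k^2$. Therefore

$$\mathbb EF'(v,g)=B(v)+\|f\|^2+\frac2k\big(f,(k+A)g\big)-\frac{\big(g,(k+A)(\mathrm{Id}-A)g\big)}{k(k-1)}.$$

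The maximizer is $g_*=(k-1)(\mathrm{Id}-A)^{-1}f$. The maximum equals $H(v)-\frac1k\big(f,A(\mathrm{Id}-A)^{-1}f\big)$, which is at most $H(v)$. Hence, for every score $e$,

$$\mathbb EF'(v,g_*+e)\le H(v)-\mathcal D(e),\qquad B(v)+\mathcal D(g_*)\le H(v). \tag{4.6}$$

*The random part.* From (4.1), (4.3) and (4.4),

$$B'(v)=\frac n{k-1}\big(B(v)-B(v,x_z)^2\big)-\frac{S_z(v)}{k(k-1)},$$

$$\operatorname{Var}_{\pi'}g=\frac nk\|g\|^2-nB(Pg,x_z)^2-\frac1k\operatorname{Var}_{\omega_z}g.$$

In $F'$ the two terms containing $B(Pg,x_z)^2$ cancel. This leaves $F'=\frac n{k-1}F+\Xi_z$, where

$$\Xi_z(v,g)=-\frac n{k-1}\Big(f(z)^2+2f(z)B(Pg,x_z)\Big)+\frac{\operatorname{Var}_{\omega_z}g-S_z(v+Pg)}{k(k-1)}.$$

We control $\Xi_z$ by the positive semidefinite form

$$Q_z(v,g)=B(v,x_z)^2+k^{-2}\big(\operatorname{Var}_{\omega_z}g+S_z(v+Pg)\big).$$

We claim that

$$Q_z(v,g)\le C\tau\big(B(v)+\mathcal D(g)\big),\qquad\mathbb EQ_z(v,g)\le\frac Cn\big(B(v)+\mathcal D(g)\big). \tag{4.7}$$

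It suffices to treat $v$ and $g$ separately. For the means, $\mathbb ES_z(v)=2kB(v)-2k^2\|f\|^2$ lies in $[0,2kB(v)]$, which also gives $\|f\|^2\le B(v)/k$. Further,

$$\mathbb ES_z(Pg)=2\big(g,(A-A^2)g\big),\qquad\mathbb E\operatorname{Var}_{\omega_z}g=\big(g,(\mathrm{Id}-A^2)g\big),$$

and each is at most $2k\mathcal D(g)$.

For the pointwise bound, $f(z)^2\le\alpha^2B(v)$, and (4.2) gives $S_z(v)\le C\tau k^2B(v)$. Split $g=g_1+g_2$ with $g_2=Ag$.

- For $g_1$ we have $\|g_1\|^2\le k\mathcal D(g)$ and $B(Pg_1)\le\mathcal D(g)$. Also $\omega_z\le(1+k\alpha^2)\pi$. So $\operatorname{Var}_{\omega_z}g_1$ and $S_z(Pg_1)$ are both at most $C\tau k^2\mathcal D(g)$.
- For $g_2$, (4.5) gives $\|g_2\|_\infty^2\le k^2\alpha^2\mathcal D(g)$. With (4.3), this gives the same two bounds.

This proves (4.7).

*Combining the two parts.* Write $Q_z^*=Q_z(v,g_*)$ and $\Xi_z^*=\Xi_z(v,g_*)$. By Cauchy–Schwarz, (4.5) and (4.7),

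$$|\Xi_z(v,g_*+e)-\Xi_z^*|\le C\sqrt{\tau Q_z^*\mathcal D(e)}+C\tau\mathcal D(e)\le\tfrac12\mathcal D(e)+C\tau Q_z^*.$$

Now $F'=\mathbb EF'+\Xi_z-\mathbb E\Xi_z$. Using (4.6) and taking the supremum over $e$,

$$H'(v)\le H(v)+\Xi_z^*-\mathbb E\Xi_z^*+C\tau\big(Q_z^*+\mathbb EQ_z^*\big).$$

Define $\zeta_1$ by writing the right side as $(1+\zeta_1)H(v)$. If $H(v)=0$, every term vanishes and we take $\zeta_1=0$. We have

$$|\Xi_z^*|\le C\Big(Q_z^*+\alpha\sqrt{Q_z^*H(v)}\Big),\qquad Q_z^*\le C\tau H(v),\qquad\mathbb EQ_z^*\le\frac CnH(v).$$

These give the three stated bounds on $\zeta_1$. □

### 4.2 All the steps

**Lemma 4.2.** *The function $\eta=1$ is valid.*

*Proof.* At the start, $\mathcal D(g)=\mathcal E(g)/(N(N-1))$. For a probability vector $w$,

$$B(Nw)=\frac N{N-1}\Big(\sum_jw_j^2-\frac1N\Big),\qquad B(Nw,Pg)=\frac1{N-1}\sum_j\Big(w_j-\frac1N\Big)P_jg.$$

By (1.1), $H(Nw)\le B(Nw)+2\rho$. So initially $H(Nw_y)\le4\rho$, $H(Ne_i)\le1+2\rho$ and $B(Ne_i)=1$.

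Call a state good if, for all $y$ and $i$,

$$H(Nw_y)\le8\rho,\qquad H(Ne_i)\le2,\qquad B(Ne_i)\ge\tfrac12.$$

In a good state, $N\langle e_i\rangle=\sqrt{B(Ne_i)}$ lies in $[2^{-1/2},2^{1/2}]$, and so does each $\langle Nw_y\rangle$. Since $x_y=Nw_y/\langle Nw_y\rangle$, we get $H(x_y)\le\alpha^2$ with $\alpha=4\sqrt\rho$.

Let $n_0=\lceil C_1\ell\rceil$. Run the process until $n=n_0$ or the state is no longer good, applying Lemma 4.1 at each step. For each of the at most $3e^\ell$ quantities above, the largest increment, the total drift and the total conditional variance are all at most

$$C(\alpha\ell+1/n_0)\le c_1/\ell.$$

Here $c_1$ can be made as small as we like, by taking $C_1$ large and then $\rho\ell^4$ small.

Freedman's inequality (1975) says that a martingale with increments at most $b$ and total conditional variance at most $V$ ever exceeds $t$ with probability at most $\exp(-t^2/(2V+2bt/3))$. So, outside probability $3e^\ell e^{-5\ell}$, no partial sum of the $\zeta$'s exceeds $1/5$. On that event the state is still good at $n=n_0$.

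The remaining steps need no probability. Suppose $B(x_y)\le4\alpha^2$ for all $y$. By (4.1) and (4.2), a step multiplies $B(v)$ by at most $1+C\alpha$. For $v\ge0$, it multiplies $\langle v\rangle$ by a factor within $1\pm2\alpha$, because $B(v)\le\langle v\rangle^2$. Since $\alpha n_0$ is small, the supposition persists down to $n=2$. At $n=1$, every $N\langle e_i\rangle$ then lies in $[2/3,3/2]$.

Thus $dM_i/dM_j\le9/4<e$ outside a set of $\bar M$-probability $3e^{-4\ell}$. As $M_i\le N\bar M$, that set has $M_i$-probability at most $e^{-\ell}$. □

## 5 Appendix: Stable polynomials: properties

Zhilyaev's one-bit analysis rests on Newton's inequality for Poisson binomial laws. The following facts play that role for general reports. They are forms of known properties of hyperbolic polynomials; see Güler (1997), "Hyperbolic polynomials and interior point methods for convex programming", and Bauschke, Güler, Lewis and Sendov (2001), "Hyperbolic polynomials and convex analysis".

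**Lemma 5.1.** *The form $B$ is positive semidefinite for $n\ge2$, and (4.2)–(4.4) hold for $n\ge3$.*

*Proof.* Let $u(s)$ be the conditional mean of $s_{J_1}\cdots s_{J_n}$. We show that $u$ is stable, meaning that it has no zero with all coordinates in the open upper half-plane.

Initially $u=\prod_js_j$. Reading $z$ replaces $u$ by $u_z=\frac1n\sum_jx_z(j)\,\partial_ju$. If $u$ is stable, factoring it in one variable at a time shows that $\operatorname{Im}(\partial_ju/u)\le0$ on that domain. Hence $\operatorname{Im}(u_z/u)\le0$. By the open mapping theorem, $u_z/u$ either has no zero there or vanishes identically. Since $u_z(\mathbf 1)=1$, the polynomial $u_z$ is stable.

For real $v$, stability gives $u(v+t\mathbf 1)=\prod_{r=1}^n(t+\xi_r)$ with real $\xi_r$. If $\langle v\rangle=0$, comparing coefficients yields

$$\sum\xi_r=0,\qquad\sum\xi_r^2=nkB(v),\qquad\sum\xi_r^3=\tfrac12nk(k-1)T(v,v,v).$$

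So $B\ge0$ and $|T(v,v,v)|\le5B(v)^{3/2}$. Banach's theorem (1938) states that a symmetric multilinear form on a Euclidean space attains its norm on the diagonal. Apply it to $B$ plus a vanishing multiple of the Euclidean form. This gives (4.2).

Next, let $0<v_j<1$ for all $j$, and put $h(t)=u(\mathbf 1+tv)/u_z(\mathbf 1+tv)$. This real rational function has nonnegative imaginary part on the upper half-plane and no pole in $[-1,\infty)$. Its partial fraction expansion therefore has the form

$$h(t)=h_0+h_1t-\sum_r\frac{\gamma_r}{t+t_r},\qquad h_1,\gamma_r\ge0,\quad t_r>1.$$

It follows that $0\le-\ddot h(0)\le2\dot h(0)$.

To compute these derivatives, note that $u/u_z$ is homogeneous of degree one. Adding a constant to $v$ adds that constant to $\dot h(0)$ and leaves $\ddot h(0)$ unchanged. For centered $v$,

$$u(\mathbf 1+tv)=1-\tfrac12nkB(v)t^2+O(t^3),$$

$$u_z(\mathbf 1+tv)=1-kB(v,x_z)t+\tfrac12k(k-1)\big(T(v,v,x_z)-B(v)\big)t^2+O(t^3).$$

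So in general $\dot h(0)=\langle v\rangle+kB(v,x_z)$ and $-\ddot h(0)=S_z(v)$.

The values of $\dot h(0)$ for $v$ and for $\mathbf 1-v$ are nonnegative and sum to 1. Hence $0\le S_z(v)\le2$, and shifting and scaling give (4.3). By scaling and continuity, $\langle v\rangle+kB(v,x_z)\ge0$ for every $v\ge0$. Taking $v=x_y$ gives (4.4). □

## 6 Appendix: Random halves of a collection

We use the matrix Chernoff bound of Tropp (2012), "User-friendly tail bounds for sums of random matrices". Let $A_j$ be independent positive semidefinite forms in dimension $D$. Suppose $A_j\preceq bA_0$ and $\sum_j\mathbb EA_j\succeq tA_0$ for a fixed positive semidefinite form $A_0$. Then

$$\Pr\Big[\sum_jA_j\succeq\tfrac23tA_0\Big]\ge1-De^{-t/(18b)}. \tag{6.1}$$

**Lemma 6.1.** *In the setting of Lemma 3.1, for every $j\in O$,*

$$\mathbb E_U\Big[1_{j\notin U}\big(\delta_\eta(P_{U\cup j}\|P_{U\cup b})+\delta_\eta(P_{U\cup b}\|P_{U\cup j})\big)\Big]\le e^{-4\ell}.$$

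*Proof.* Put $D=\lceil e^{20\ell}\rceil$. First suppose that $|\mathcal Y|\le D$ and that the exposure is at most $2\rho$. By (1.3) and (6.1), outside probability $2De^{-c/\rho}$,

$$\sum_{i\in U}w_y(i)\ge\tfrac14\ \text{ for all }y,\qquad\sum_{i\in U}\operatorname{Var}_{P_i}g\ge\tfrac14\mathcal E(g)\ \text{ for all }g.$$

The family indexed by $U\cup\{b,j\}$ then has exposure at most $8\rho$. Removing $b$ or $j$ from it gives the two laws in the statement. Since $\eta$ is valid, the expectation is at most $e^{-5\ell}$.

For general $\mathcal Y$, draw a pool $y_1,\dots,y_D$ independently from $\mu/N$. Put

$$p_i(y)=Nw_y(i),\qquad Z_i=\frac1D\sum_rp_i(y_r).$$

Let user $i$ select index $r$ with probability $p_i(y_r)/(DZ_i)$, or arbitrarily if $Z_i=0$.

By Hoeffding's inequality, outside probability $e^{-6\ell}$, every $Z_i$ is within $e^{-5\ell}$ of 1 and every pool average of $p_ip_{i'}/N$ is within $e^{-5\ell}$ of $K_{ii'}$. The laws of the indices then have sender probabilities at most $2\rho$, and their matrix $\hat K$ satisfies $\|\hat K-K\|\le CNe^{-5\ell}$. Also

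$$\|(\mathrm{Id}-K)^+\|\le\operatorname{tr}(\mathrm{Id}-K)^+=\frac1{2N}\sum_{i,i'}R_{ii'}\le2N.$$

Each resistance therefore changes by at most $CN^2e^{-5\ell}\le\rho$. By (1.2), the laws of the indices have exposure at most $2\rho$, and the first case applies to them. By post-processing and joint convexity, its bound passes to the selected points, averaged over the pool.

It remains to compare the selected points with true reports. Count only selections with distinct indices. Given the values of the pool at $N$ fixed indices, each $Z_i$ has mean at most $1+N^2/D$. By Jensen's inequality, $\prod_iZ_i^{-1}$ then has mean at least $e^{-N^3/D}$. So the joint law of the selected points dominates

$$(1-N^2/D)\,e^{-N^3/D}\;P_1\otimes\cdots\otimes P_N.$$

Its total variation distance from the true law is at most $2N^3/D$. Adding the errors gives a total of at most $e^{-4\ell}$. □
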